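# The Optimal Age Profile of Information Diffusion on Line and Ring Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A viral marketing platform seeds one user with a new promotion every $\Delta$ slots. Each promotion spreads one hop per slot and replaces older ones. Li and Duan introduced this model and designed separate algorithms for the peak and the average age of information (AoI). We ask for the best *distribution* of ages that the platform can sustain, and we answer this for lines and rings of $n$ users.

We give an explicit distribution that no schedule can beat at any age threshold in the long run. For $n\ge2\Delta$, one cyclic schedule comes within total variation distance $6\sqrt{\Delta/n}$ of it. In this range, the optimal long-run peak and average AoI are $\sqrt{3\Delta n/2}+O(\Delta)$ and $\frac59\sqrt{3\Delta n/2}+O(\Delta)$. For rings with $\Delta=1$ and $n\ge9$, the optimal long-run peak AoI is exactly $\lceil(1+\sqrt{6n+3})/2\rceil$. If also $n=6\alpha^2+6\alpha+1$ for an integer $\alpha$, one schedule exactly minimizes the long-run mean of every nondecreasing age penalty.

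On any connected network that can be informed once in time $B$, the optimal long-run peak AoI is at most $(\frac e{e-1}+o(1))B$ as $B/\Delta\to\infty$. This constant is sharp if links may have different delays.

**Index Terms:** Age of information, multi-stage seeding, stochastic dominance, graph burning.

## I. Introduction

A promotion on a social commerce platform loses value as it gets old. The platform therefore keeps inviting users, called seeds, to pass its latest offer to their friends. Li and Duan [1] modeled this as multi-stage seeding on a graph and measured freshness by the age of information [2]. They proved that minimizing the peak AoI and minimizing the average AoI are NP-hard, and they gave a different algorithm for each objective.

Their basic topology is the line. For a long campaign and a fixed initial age, their bounds place the optimal peak AoI between roughly $\sqrt{\Delta n}$ and $2\sqrt{\Delta n}$ [1, Sec. IV-A]. Their approximation factor for the average AoI grows linearly with $n$ on a line. We know of no work that determines either optimum.

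Both objectives are statistics of the distribution of age over users and time. This suggests the question of this paper: *is there a best sustainable age distribution, so that one schedule serves all freshness objectives at once?*

In the AoI literature, general age penalties were studied by Sun et al. [3]. Bedewy et al. [4] found forwarding policies that are optimal for all such penalties under exponential link delays, but their updates enter at a fixed gateway. Gossip on a ring has version age of order $\sqrt n$ [5], [6], but there the entry points are random rather than chosen.

Informing every user *once*, with $\Delta=1$, is the graph burning problem [7]. It takes $\lceil\sqrt n\rceil$ rounds on a line or ring [7], and at most $(1+o(1))\sqrt n$ rounds on any connected graph [8]. A bounded peak AoI requires more: *every* window of consecutive seeds, of some fixed length, must burn the graph.

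The closest earlier results are geometric. The users and times that one seed keeps fresh on a line form a triangle. Januszewski [9] proved that covering the plane by translates of a triangle requires density $3/2$, and the leading term of our peak lower bound can be derived from his theorem. Sriamorn and Xue [10] generalized it by counting the corners of stair polygons, and our Lemma III.1 adapts their count. For lattice arrangements, L-shaped tiles and the ratio $5/9$ appear in the work of Wong and Coppersmith on double-loop networks [11]. These results concern either full coverings or lattices. They do not give the optimal average or age distribution over arbitrary schedules, nor the exact optimum when only one user can be seeded at a time.

This paper makes the following contributions.

- *A lower bound on the whole age distribution.* Under any periodic schedule on a line or ring, the mean audience of a promotion shrinks by at most four users per slot. This gives a lower bound for all age thresholds and all schedules (Theorems III.2 and III.3).
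- *One algorithm for all objectives.* On lines and rings with $n\ge2\Delta$, an interleaved cyclic schedule is within $\Delta$ of the optimal peak and within $O(\Delta)$ of the optimal average. It has an explicit additive guarantee for every penalty (Theorems IV.1 and V.2).
- *Exact optima on rings.* For $\Delta=1$, we determine the optimal peak for all $n\ge9$, and the optimum of every penalty for infinitely many $n$ (Theorems IV.3 and V.3).
- *Bounds for general networks.* We bound the long-run AoI asymptotically in terms of the one-time diffusion time and in terms of $n$ (Theorems IV.4 and V.4).

Section II sets up the model and Section III proves the lower bound. Sections IV and V treat the peak and average objectives, and Section VI lists examples. Three proofs are deferred to the Appendix.

## II. System Model and Problem Statement

We use the model of [1]. The network is a connected graph $G=(V,E)$ with $n$ users. Each link has unit delay, except in Theorem IV.4. A *schedule* is a sequence $s_1,s_2,\ldots$ of users, with repetitions allowed. Seed $s_j$ receives promotion $j$ at time $t_j=1+(j-1)\Delta$, where $\Delta$ is a positive integer. The AoI of user $v$ at real time $t$ is
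$$A(v,t)=1+t-\max\{t_j:\ t_j+dist(s_j,v)\le t\}.$$
Before any promotion reaches $v$, its AoI is $A_0+t$ for a fixed integer $A_0\ge1$.

At an integer time $t$, we call $a(v,t)=A(v,t)-1$ the *lag*. During a slot that starts with lag $r$, the AoI runs through $[r+1,r+2)$. We minimize the following long-run objectives.

**Objective 1** (*peak AoI*):
$$A^{\rm peak}=\limsup_{t\to\infty}\ \max_{v\in V}A(v,t).$$

**Objective 2** (*average penalty*): for a nonnegative nondecreasing function $f$, called a *penalty*,
$$A^f=\limsup_{T\to\infty}\frac1{nT}\sum_{v\in V}\int_0^Tf(A(v,t))\,dt.$$

The average AoI $A^{\rm avg}$ is the case $f(x)=x$. The subscript OPT denotes the infimum over all schedules.

A periodic schedule extends to all $j\in\mathbb Z$. The extension changes no lag once the first promotion has reached everyone, so we always use it. We call a periodic schedule *$b$-fresh* if all lags of its extension are less than the integer $b$. Such a schedule has $A^{\rm peak}\le b+1$.

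*Remark II.1.* The objectives of [1] are taken over $[0,T]$ and include the initial phase. Our main inequality (3) holds for every integer horizon. Moreover, the AoI of a $b$-fresh schedule never exceeds $A_0+b$, even initially. For fixed $A_0$ and all sufficiently large $T$, our estimates with error $O(\Delta)$ therefore also hold for the objectives of [1].

## III. AoI Tracing and Lower Bounds

In this section, $G$ is a line or a ring with users $0,\ldots,n-1$.

### A. Tracing the Audience of a Promotion

Fix a schedule with period $k$. Let $c_r$ be the number of users who hold a promotion $r$ slots after its release, averaged over the $k$ promotions of a period. Then $c_r/(\Delta n)$ is the fraction of user–slot pairs with lag $r$.

We first unfold the network onto $\mathbb Z$. For the ring, let $\pi(x)=x\bmod n$. For the line, let $\pi(x)$ be the user $v$ with $x\equiv v$ or $x\equiv-1-v\pmod{2n}$. In both cases,
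$$dist(\pi(x),s)=\min\{|x-x'|:\pi(x')=s\}.$$

Represent position $x$ at integer time $t$ by the point $(p,q)=(t+x,t-x)$. These are the *even* points of $\mathbb Z^2$, meaning that $p+q$ is even. Call such a point a *seed* if $t=t_j$ and $\pi(x)=s_j$ for some $j$. The promotion of a seed $z$ has reached an even point $y$ from $z$ exactly when $z\le y$ in both coordinates.

Order the seeds by $p+q$, break ties by $p$, and write $\prec$ for this order. The *owner* of any point $y\in\mathbb Z^2$ is the last seed $z$ in this order with $z\le y$. The *cell* of $z$ is
$$C_z=\{y-z:\ z\text{ owns }y\}.$$
If $y$ is even and $y-z=(p,q)\in C_z$, then the lag at $y$ is $(p+q)/2$.

The whole picture is invariant under the group $\Gamma$ generated by $x\mapsto x+2n$ and $t\mapsto t+k\Delta$. Modulo $\Gamma$, there are $2k$ seeds and $4nk\Delta$ points. Averages over cells are taken over these $2k$ seeds. Thus the average size of a cell is $2\Delta n$, and $c_r$ is the average number of its points with $p+q=2r$.

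**Lemma III.1.** *Every cell is a staircase of integer points,*
$$C_z=\bigcup_{i=1}^m[p_{i-1},p_i)\times[0,q_i),\qquad 0=p_0<\cdots<p_m,\quad q_1>\cdots>q_m>0.$$
*For $1\le i<m$, the inner corner $z+(p_i,q_{i+1})$ is a seed. The average of $m$ is at most $2$.*

*Proof.* The points owned by $z$ are those $y\ge z$ for which no seed $z'\succ z$ satisfies $y\ge z'$. Hence $C_z$ is closed downwards within the nonnegative quadrant. It contains the origin, since any other seed $z'\le z$ precedes $z$. No two points of a cell are equivalent under $\Gamma$, so the cell is finite. It is therefore a staircase.

An inner corner $y$ is not owned by $z$, so $y\ge z'$ for some seed $z'\succ z$. Both $y-(1,0)$ and $y-(0,1)$ are owned by $z$, so neither is $\ge z'$. This forces $y=z'$.

A seed $z'$ can be an inner corner of only one cell, namely that of the owner of $z'-(1,0)$. Counting modulo $\Gamma$, the average of $m-1$ is at most $1$. ∎

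**Theorem III.2.** *Every periodic schedule on a line or ring satisfies, for all $r\ge0$,*
$$\sum_{i\ge0}c_i=\Delta n,\qquad 0\le c_r\le2r+1,\qquad c_{r+1}\ge c_r-4.\tag{1}$$

*Proof.* The first relation counts all user–slot pairs. The second holds because at most $2r+1$ users lie within distance $r$ of a seed.

For the third, take the points of a rectangle that lie on a diagonal $p+q=d$, and shift them by $(1,0)$. At most one leaves the rectangle. A cell made of $m$ rectangles therefore loses at most $2m$ points between the diagonals $2r$ and $2r+2$. Now average and apply Lemma III.1. ∎

### B. Closed-Form Characterization of the Best Age Distribution

The freshest profile allowed by (1) should rise as fast as possible and then fall as fast as possible. Accordingly, write $x_+=\max\{x,0\}$ and let
$$c_r^*=\min\{2r+1,(K-4r)_+\},$$
where $K$ is the least real number with $\sum_rc_r^*=\Delta n$. Its tail and its mean penalty are
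$$\tau^*(R)=\frac1{\Delta n}\sum_{r\ge R}c_r^*,\qquad L^f=\frac1{\Delta n}\sum_{r\ge0}c_r^*\int_{r+1}^{r+2}f(x)\,dx.$$

To locate $K$, let $b$ be a nonnegative integer and put $M=2b+1$. Then
$$\sum_{r\ge0}\min\{2r+1,4(b-r)_+\}=\lfloor M^2/6\rfloor.\tag{2}$$
Indeed, the sum is the minimum over integers $0\le\ell\le b$ of
$$\ell^2+2(b-\ell)(b-\ell+1)=\tfrac16\big(M^2+2(M-3\ell)^2-3\big).$$
This minimum is $(M^2-3)/6$ if $3\mid M$, and $(M^2-1)/6$ otherwise.

It follows that $c_r^*>0$ exactly for $r<b^*$, where
$$b^*=\lceil K/4\rceil=\Big\lceil\frac{\sqrt{6\Delta n}-1}2\Big\rceil.$$

**Theorem III.3.** *Consider any schedule on a line or ring, periodic or not. For integers $T,R\ge1$, let $\tau_T(R)$ be the fraction of pairs $(v,t)\in V\times\{0,\ldots,T-1\}$ with $a(v,t)\ge R$. Then*
$$\tau_T(R)\ge\tau^*(R)-\frac{R+\Delta}T.\tag{3}$$
*Consequently, $A^{\rm peak}\ge b^*+1$, and $A^f\ge L^f$ for every penalty $f$.*

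*Proof.* We first show that a periodic schedule has $\sum_{r\ge R}c_r\ge\sum_{r\ge R}c_r^*$.

**Case 1:** $c_r\le c_r^*$ for all $r<R$. The claim follows because the two sequences have the same total.

**Case 2:** $c_r>c_r^*$ for some $r<R$. Since $c_r\le2r+1$, we have $c_r>K-4r$. By (1), every $i\ge r$ then satisfies $c_i\ge(K-4i)_+\ge c_i^*$.

Now take an arbitrary schedule. We may assume $T\ge\Delta$, since (3) is trivial otherwise. Repeat the first $k=\lfloor T/\Delta\rfloor$ seeds periodically. The resulting schedule has at least $nk\Delta\,\tau^*(R)$ pairs with $0\le t<k\Delta$ and lag at least $R$.

For $t\ge R$, whether $a(v,t)\ge R$ depends only on the seeds with $t-R<t_j\le t$. The two schedules therefore agree on this event for $R\le t<k\Delta$. Discarding the at most $nR$ earlier pairs and using $k\Delta>T-\Delta$ gives (3).

Since $\tau^*(b^*-1)>0$, lags of at least $b^*-1$ occur at arbitrarily late times. This gives the peak bound. Finally, $F(r)=\int_{r+1}^{r+2}f$ is nondecreasing, and the mean penalty over $[0,T]$ equals
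$$F(0)+\sum_{R\ge1}\big(F(R)-F(R-1)\big)\tau_T(R).$$
Apply (3) to the terms with $R<b^*$, drop the others, and let $T\to\infty$. ∎

The profile has a simple limit shape. Put $h=\sqrt{\Delta n/6}$. Then $K=12h+O(1)$, and summing $c_r^*$ gives $\tau^*(R)=\Phi(R/h)+O(1/h)$, where
$$\Phi(x)=\begin{cases}1-x^2/6,&0\le x\le2,\\(3-x)^2/3,&2\le x\le3,\\0,&x\ge3.\end{cases}$$
As $\int_0^3\Phi=5/3$, we obtain
$$b^*=3h+O(1),\qquad L^f=\tfrac53h+O(1)\ \text{ for }f(x)=x.\tag{4}$$

## IV. Peak AoI Minimization Algorithms

### A. Near-Optimal Seeding in Line-type Networks

Like the algorithm of [1], Algorithm 1 seeds a fixed set of candidates cyclically. It spaces them evenly and seeds adjacent candidates about half a cycle apart. A user far from both neighboring candidates is thus refreshed twice per cycle.

> **Algorithm 1: Interleaved Cyclic Seeding** (line with $n\ge2\Delta$)
>
> 1. Set $b=\lceil(\sqrt{6\Delta(n+\Delta)}+\Delta-1)/2\rceil$ and $M=2b+1$.
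> 2. Let $N=2\alpha+1$ be an odd integer nearest to $(M-\Delta)/(3\Delta)$.
> 3. Set $\rho=b-N\Delta$, $\rho'=b-(\alpha+1)\Delta$ and $d=\rho+\rho'+1$.
> 4. Set $\omega_i=\min\{\rho+id,\,n-1\}$ for $0\le i<N$.
> 5. Seed $s_j=\omega_{2j\bmod N}$.

On a ring, we ignore one link and run the same algorithm. That link can only reduce ages.

**Theorem IV.1.** *On a line or ring with $n\ge2\Delta$, Algorithm 1 is $b$-fresh with $b\le b^*+\Delta$. Its peak AoI is within $\Delta$ of the optimum, and*
$$A^{\rm peak}_{\rm OPT}=\sqrt{3\Delta n/2}+O(\Delta).$$

*Proof.* Steps 1 and 2 give
$$(M-\Delta)^2\ge6\Delta(n+\Delta),\qquad|M-\Delta-3N\Delta|\le3\Delta.\tag{5}$$
Since $n\ge2\Delta$, we have $M>5\Delta$. Hence $N\ge1$ and $b\ge2\Delta+1$. It follows that $3N\Delta\le M+2\Delta\le3b$, so $\rho'\ge\rho\ge0$.

First place the candidates at $\rho+id$ on a line with $n'=(N-1)d+2\rho+1$ users. Fix a user and an integer time $t$.

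**Case 1:** The user is within distance $\rho$ of a candidate. That candidate is seeded at one of the $N\Delta$ times $t-b+1,\ldots,t-\rho$. Its promotion arrives by time $t$, so the lag is less than $b$.

**Case 2:** Otherwise, the user lies between candidates $i$ and $i+1$, and is within distance $d-\rho-1=\rho'$ of both. Since $2(\alpha+1)\equiv1\pmod N$, candidate $i+1$ is seeded $\alpha+1$ rounds after candidate $i$. Candidate $i$ is seeded again $\alpha$ rounds later. One of them is therefore seeded at one of the $(\alpha+1)\Delta$ times $t-b+1,\ldots,t-\rho'$. Again the lag is less than $b$.

Expanding gives $n'=NM-\Delta(3N^2+2N-1)/2$. By (5),
$$6\Delta n'=(M-\Delta)^2-(M-\Delta-3N\Delta)^2+3\Delta^2\ge6\Delta n.$$
Thus $n'\ge n$. Moving a candidate from beyond $n-1$ to $n-1$ brings it closer to every actual user, so Algorithm 1 is $b$-fresh.

Finally, $\sqrt{6\Delta(n+\Delta)}-\sqrt{6\Delta n}\le3\Delta^2/\sqrt{6\Delta n}<\Delta$, which gives $b\le b^*+\Delta$. Theorem III.3 and (4) complete the proof. ∎

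### B. Exact Optimum in Ring Networks

On a ring with $\Delta=1$, we close the remaining gap by advancing the seed a fixed number of hops in each slot.

> **Algorithm 2: Constant-Stride Seeding** (ring with $n\ge9$ and $\Delta=1$)
>
> 1. Let $M=2b+1$ be the least positive odd integer with $M^2\ge6n+3$.
> 2. Set $\alpha=\lfloor M/6\rfloor$ and $\gamma=M-4\alpha-2$.
> 3. Set $n'=2\alpha(\alpha+1)+(2\alpha+1)\gamma$ and $\sigma=2\alpha+1+2\gamma$.
> 4. Seed $s_j=\min\{j\sigma\bmod n',\,n-1\}$.

When $6n+1$ is a square, the lower bound must be raised by one. Attaining Theorem III.3 would then force two users to be seeded in the same slot, as Appendix A shows.

**Lemma IV.2.** *On a ring with $\Delta=1$ and $n\ge9$, if $(2b+1)^2=6n+1$ for a positive integer $b$, then every schedule has $A^{\rm peak}\ge b+2$.*

**Theorem IV.3.** *On a ring with $\Delta=1$ and $n\ge9$, Algorithm 2 minimizes the peak AoI, and*
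$$A^{\rm peak}_{\rm OPT}=\Big\lceil\frac{1+\sqrt{6n+3}}2\Big\rceil.$$

*Proof.* Checking $M=6\alpha+1$, $6\alpha+3$ and $6\alpha+5$ gives $n'=\lfloor(M^2-3)/6\rfloor\ge n$.

Consider the schedule $j\sigma\bmod n'$ on the ring with $n'$ users. We have
$$\alpha\sigma-n'=-(\alpha+\gamma),\qquad(\alpha+1)\sigma-n'=\alpha+1+\gamma.$$
In the coordinates $(p,q)$, every seed is therefore followed by later seeds at the offsets $(-\gamma,\,2\alpha+\gamma)$ and $(2\alpha+2+\gamma,\,-\gamma)$. It is also followed by one at their sum, $(2\alpha+2,\,2\alpha)$.

Hence every point of every cell satisfies
$$q<2\alpha+\gamma,\qquad p<2\alpha+2+\gamma,\qquad\text{and}\qquad(p<2\alpha+2\ \text{ or }\ q<2\alpha).$$
In either case $p+q\le M-2<2b$, so this schedule is $b$-fresh. The map $x\mapsto\min\{x,n-1\}$ sends the larger ring onto the given ring without increasing distances. Algorithm 2 is thus $b$-fresh too, and its peak is at most $(M+1)/2$.

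Conversely, suppose that a schedule has peak $b'+1$, where $b'$ is necessarily an integer. Theorem III.3 gives $(2b'+1)^2\ge6n$. Parity excludes the values $6n$ and $6n+2$, and Lemma IV.2 excludes $6n+1$. Thus $2b'+1\ge M$. ∎

### C. Extension to General Social Networks

Let $B$ be the earliest time by which some schedule has reached every user. For $\Delta=1$ and unit delays, this is the burning number. On a line, $B=\sqrt{\Delta n}+O(\Delta)$ [1, Sec. IV]. By Theorem IV.1, keeping a long line fresh costs a factor $\sqrt{3/2}$ over informing it once.

On any network, repeating an optimal one-time schedule costs a factor of at most about $2$. Appendix B improves this by revisiting early seeds, which serve distant users, more often than late ones.

**Theorem IV.4.** *For connected networks with arbitrary positive integer link delays, as $B/\Delta\to\infty$,*
$$B+1\le A^{\rm peak}_{\rm OPT}\le\Big(\frac e{e-1}+o(1)\Big)B.$$
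*For this class of networks, the constant $e/(e-1)$ cannot be lowered, even on trees with $\Delta=1$.*

## V. Average AoI Minimization Algorithms

On lines and rings, the average objective needs no new algorithm. By (1), a periodic schedule with a nearly optimal peak is forced to have a nearly optimal age distribution.

**Proposition V.1.** *Consider a $b$-fresh schedule on a line or ring, and put*
$$\epsilon_b=\frac{\lfloor(2b+1)^2/6\rfloor}{\Delta n}-1.$$
*Its lag distribution is within total variation distance $\epsilon_b$ of $c^*/(\Delta n)$. For every penalty $f$,*
$$L^f\le A^f_{\rm OPT}\le A^f\le L^f+\epsilon_bf(b+1).$$

*Proof.* Let $E_r=\min\{2r+1,4(b-r)_+\}$. Since $c_r=0$ for $r\ge b$, (1) gives $c_r\le E_r$. Theorem III.3 gives $b\ge b^*$, so $K\le4b$ and $c_r^*\le E_r$. By (2),
$$\sum_r(c_r-c_r^*)_+\le\sum_r(E_r-c_r^*)=\epsilon_b\Delta n.$$
This is the total variation bound. Each slot with lag less than $b$ incurs a penalty of at most $f(b+1)$, which gives the upper bound on $A^f$. The lower bound is Theorem III.3. ∎

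**Theorem V.2.** *On a line or ring with $n\ge2\Delta$, Algorithm 1 has $\epsilon_b\le6\sqrt{\Delta/n}$. Simultaneously for all penalties $f$, it satisfies*
$$A^f\le A^f_{\rm OPT}+6\sqrt{\Delta/n}\;f(b+1).$$
*In particular, its average AoI is within $O(\Delta)$ of the optimum, and*
$$A^{\rm avg}_{\rm OPT}=\tfrac59\sqrt{3\Delta n/2}+O(\Delta).$$

*Proof.* From $b\le b^*+\Delta$ we get $2b+1\le\sqrt{6\Delta n}+4\Delta$. Put $x=\sqrt{\Delta/n}\le1/\sqrt2$. Then
$$\epsilon_b\le\frac8{\sqrt6}\,x+\frac83\,x^2\le6x.$$
Apply Proposition V.1 and (4), noting that $x(b+1)=O(\Delta)$. ∎

**Theorem V.3.** *Let $\Delta=1$ and $n=6\alpha^2+6\alpha+1$ for an integer $\alpha\ge1$. On the ring with $n$ users, the schedule*
$$s_j=(6\alpha+3)j\bmod n$$
*exactly minimizes $A^{\rm peak}$, and it exactly minimizes $A^f$ for every penalty $f$.*

*Proof.* Here $6n+3=(6\alpha+3)^2$. Algorithm 2 therefore has $M=\sigma=6\alpha+3$ and $n'=n$, so it outputs this schedule. Since $\lfloor M^2/6\rfloor=n$, we have $\epsilon_b=0$. Apply Theorem IV.3 and Proposition V.1. ∎

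The next result, proved in Appendix C, shows that the line is close to the worst case. Asymptotically, no connected network with the same number of users exceeds its optimal peak by more than $23\%$, or its optimal average by more than $11\%$.

**Theorem V.4.** *As $n/\Delta\to\infty$, every connected network with $n$ users and unit delays has a schedule with both*
$$A^{\rm peak}\le\big(\tfrac32+o(1)\big)\sqrt{\Delta n}\qquad\text{and}\qquad A^{\rm avg}\le\big(\tfrac34+o(1)\big)\sqrt{\Delta n}.$$

## VI. Numerical Examples

The table evaluates Theorem V.3 for $\alpha=1,2,3$.

| $n$ | Stride | Audience $c_0,c_1,\ldots$ | Optimal peak | Optimal average |
|---|---|---|---|---|
| 13 | 9 | 1, 3, 5, 4 | 5 | $3/2+25/13$ |
| 37 | 15 | 1, 3, 5, 7, 9, 8, 4 | 8 | $3/2+134/37$ |
| 73 | 21 | 1, 3, 5, 7, 9, 11, 13, 12, 8, 4 | 11 | $3/2+387/73$ |

For $n=13$, rotate the ring so that the latest seed is user $0$. The three previous seeds are then $4$, $8$ and $12$. The users with lags $0,1,2,3$ are $\{0\}$, $\{3,4,5\}$, $\{6,\ldots,10\}$ and $\{11,12,1,2\}$, respectively.

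## VII. Concluding Remarks

On long lines and rings, the peak and average objectives do not conflict to leading order. Both are governed by one audience profile, which grows by two users per slot and then shrinks by four. On the rings of Theorem V.3, this profile is attained exactly.

Three questions remain open. We determine the optimal peak on a line only to within $\Delta$. We do not know whether the line is asymptotically the worst connected network for either objective, which would be a long-run analogue of [8]. Finally, our sharpness example for $e/(e-1)$ uses unequal delays, and we do not know the best constant for unit delays.

## Appendix

### A. Proof of Lemma IV.2

Write $M=2b+1=6\alpha+\varepsilon$ with $\varepsilon=\pm1$. Then $n=\alpha(6\alpha+2\varepsilon)$, and $n\ge9$ gives $\alpha\ge2$.

Suppose that some schedule has $A^{\rm peak}\le b+1$. Its lags are eventually less than $b$, and at each time this condition involves only the last $b$ seeds. Some block of $b$ consecutive seeds occurs twice after that point. Repeating the stretch from the start of one occurrence to the start of the next gives a $b$-fresh periodic schedule. We study its cells.

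**Step 1: All cells have the same shape.** No cell contains a point with $p+q=2b$. Since cells are closed downwards, $p_i+q_i\le M$ in Lemma III.1. Put $w_i=p_i-p_{i-1}$ for $i\le m$, and $w_{m+1}=M-p_m$. These integers sum to $M$, and
$$2|C_z|=2\sum_{i\le m}w_iq_i\le2\sum_{i\le m}w_i(M-p_i)=M^2-\sum_{i\le m+1}w_i^2.$$
Every integer $w$ satisfies $(w-2\alpha)(w-2\alpha-\varepsilon)\ge0$. Summing this over the $w_i$ gives
$$2|C_z|\le2\alpha M+2\alpha(2\alpha+\varepsilon)(m+1).$$
The left side has average $4n$. By Lemma III.1, the right side has average at most $24\alpha^2+8\alpha\varepsilon=4n$. Equality therefore holds in every cell, so $q_i=M-p_i$ and every $w_i\in\{2\alpha,2\alpha+\varepsilon\}$.

Since $\alpha\ge2$, two such numbers sum to less than $M$, and four sum to more than $M$. Hence $m=2$, and exactly one $w_i$ is odd. The inner corner $(p_1,q_2)=(w_1,w_3)$ is a difference of two seeds, so $w_1+w_3$ is even. Thus $w_1=w_3=2\alpha$. With $\ell=4\alpha+\varepsilon$, every cell equals
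$$L=\big([0,2\alpha)\times[0,\ell)\big)\cup\big([0,\ell)\times[0,2\alpha)\big).$$

**Step 2: Two users are seeded simultaneously.** Translate one seed to the origin. Then $z'=(2\alpha,2\alpha)$ is also a seed.

The point $y=(\ell,2\alpha-1)$ lies in neither $L$ nor $z'+L$. However, $y-(1,0)\in L$ and $y+(0,1)\in z'+L$. So the owner of $y$ owns neither its left neighbor nor its upper neighbor. The only point of $L$ with both these neighbors outside $L$ is $(0,\ell-1)$. The owner of $y$ is therefore $(\ell,2\alpha-\ell)$.

The same argument with the coordinates exchanged gives a seed at $(2\alpha-\ell,\ell)$. These two seeds both have time $\alpha$, and their positions are $\pm(3\alpha+\varepsilon)$. Only one user is seeded per slot, so $n$ divides $6\alpha+2\varepsilon$. This contradicts $n=\alpha(6\alpha+2\varepsilon)$ with $\alpha\ge2$. ∎

### B. Proof of Theorem IV.4

This proof and the next use the following result on pinwheel scheduling.

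**Pinwheel theorem** [12, Secs. 3–4]. *There is an absolute constant $c$ with the following property. If integers $2\le g_1\le\cdots\le g_N$ satisfy $\sum_i1/g_i\le1-c/\sqrt{g_1}$, then some infinite sequence over $\{1,\ldots,N\}$ contains each $i$ in every $g_i$ consecutive terms.*

We also use an elementary fact. Suppose that $v$ is within distance $d$ of a user who is seeded at least once in every $g$ rounds. The AoI of $v$ is eventually below a sawtooth that resets to $1+d$ at intervals of at most $g\Delta$. Its long-run peak and time average are therefore at most
$$1+d+g\Delta\qquad\text{and}\qquad1+d+g\Delta/2,\tag{6}$$
respectively.

**Lower bound.** If $A^{\rm peak}\le B$, then all lags are eventually at most $B-2$. For large $j$, the seeds $s_j,s_{j+1},\ldots$ then reach everyone by time $t_j+B-2$. A schedule starting with these seeds finishes by time $B-1$, a contradiction.

**Upper bound.** Take a schedule that reaches everyone by time $B$. The balls of radius $B-t_j$ around its seeds $s_j$ with $t_j\le B$ cover $V$. Fix $\theta>1/(e-1)$ and put $g_j=\lfloor(\theta B+t_j)/\Delta\rfloor$. As $B/\Delta\to\infty$, we have $g_1\to\infty$ and
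$$\sum_{j:\,t_j\le B}\frac1{g_j}\longrightarrow\int_0^1\frac{dx}{\theta+x}=\ln\Big(1+\frac1\theta\Big)<1.$$
By the pinwheel theorem, we can seed each $s_j$ at least once in every $g_j$ rounds. By (6), the peak is at most $1+(1+\theta)B$. Now let $\theta$ decrease to $1/(e-1)$.

**Sharpness.** Let $\Delta=1$. For $1\le i\le k$, take a star with $k$ leaves whose links have delay $i$. Join the centers in a path by links of delay $3k$. Seeding the centers in decreasing order of $i$ shows that $B\le k+1$. No promotion passes between stars within that time, so $B\ge k$.

Suppose that a schedule has peak $b+1$ with $b\le2k$. By the lower bound, $b\ge k$. Eventually every leaf must, at every integer time, hold a promotion with lag less than $b$. That promotion must come from its own star.

A seed can serve a leaf at distance $d$ in this way at no more than $(b-d)_+$ integer times. A seed in star $i$ is at distance at least $i$ from all of its leaves but at most one. It therefore serves at most $k(b-i)+i\le k(b-i+1)$ leaf–time pairs. In the long run, star $i$ must thus receive at least a fraction $1/(b-i+1)$ of all seeds. Hence
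$$1\ge\sum_{i=1}^k\frac1{b-i+1}\ge\ln\frac{b+1}{b+1-k}.$$
This gives $b+1\ge\frac e{e-1}k\ge\frac e{e-1}(B-1)$. The same conclusion is immediate if $b>2k$. ∎

### C. Proof of Theorem V.4

Let $\ell=\lceil\sqrt{\Delta n}\rceil$, so that $\Delta=o(\ell)$ and $\ell=o(n)$. Root a spanning tree of $G$.

While at least $\ell$ edges remain, choose a lowest vertex with at least $\ell$ edges below it. Each of its downward branches has at most $\ell$ edges. Remove such branches, keeping the vertex itself, until the number of removed edges first reaches at least $\ell$. The removed edges form a subtree with at most $2\ell$ edges.

At the end, enlarge the remaining subtree to $\ell$ edges within the original spanning tree. We have now covered $V$ by subtrees with $m_i\in[\ell,2\ell]$ edges, where $\sum_im_i\le n+\ell$.

Choose a centroid of subtree $i$, that is, a vertex whose removal leaves components of at most $(m_i+1)/2$ vertices. Every vertex of the subtree is within distance $(m_i+1)/2$ of it. A component with $u$ vertices has mean distance at most $(u+1)/2$ from the centroid. The mean distance over the subtree is therefore at most $(m_i+3)/4$.

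Fix $\eta>0$ and put $g_i=\lceil(1+\eta)n/m_i\rceil$. Then $\min_ig_i\to\infty$ and $\sum_i1/g_i\le(1+o(1))/(1+\eta)$. By the pinwheel theorem, we can seed centroid $i$ at least once in every $g_i$ rounds. Moreover,
$$g_i\Delta\le(1+\eta)\frac{\ell^2}{m_i}+\Delta,\qquad\frac{m_i}2+\frac{\ell^2}{m_i}\le\frac{3\ell}2.$$

By (6), the users of subtree $i$ have peak AoI at most $\frac32(1+\eta)\ell+O(\Delta)$. Their mean AoI is at most $\frac34(1+\eta)\ell+O(\Delta)$. The subtrees have $\sum_i(m_i+1)\le(1+o(1))n$ vertices in total. Summing over the subtrees and letting $\eta\to0$ proves both bounds. ∎
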